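# Synaptic echoes: forward and backward replay from silent working memory in the limit of weak release

Claude

*Autonomous unpublished manuscript*

## Abstract

The synaptic theory of working memory (WM) assigns each item its own neural population. In the exact neural mass model of Taher, Torcini and Olmi, a silenced population retains only two numbers. We prove that, when facilitation and depression are driven by each neuron's own spikes, one population with no structured connections can retain a timed list and replay it.

We consider an infinite, globally coupled population of quadratic integrate-and-fire neurons whose firing rates lie in a bounded positive band. It receives brief waveforms at generic times, is completely silenced, and is then released without any item-specific cue. We let the membrane time constant $\tau_m$ tend to zero, with release probability $U_0\propto\tau_m^2$. The band-passed synaptic current then differs from that of a blank trial by echoes of relative order $\tau_m$, which repeat the list both forward and backward.

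We compute the echoes for items of any amplitude. Up to a synaptic gain and a phase, the forward echo of an item is its reflection coefficient as a Schrödinger potential, times the squared transmission coefficients of all earlier items. The backward echo involves the later items instead.

When depression is also weak, two laws follow for the echo energies. Lists of identical items show primacy and recency at fast presentation, and only recency at slow presentation. The normalized forward energies of any list sum to less than one, and every allocation of this budget can be approached, which gives an exact capacity.

## Author summary

A memory can survive a pause in neural activity if recently used synapses stay strengthened. This trace is usually read as a record of which neurons were active, so that remembering a sequence seems to need a separate group of neurons for each item, or connections that link the items. We show mathematically that a single group of diverse neurons can be enough. Neurons firing at different rates meet each item at different points of their cycles, and their synapses record the difference. When activity resumes, the items reappear in the summed synaptic current with their original spacing, in both the original and the reversed order. Items partly mask one another, which favours the ends of the list and limits how much can be recalled. The results concern an idealized regime in which neurons fire many spikes, each spike releases little transmitter, and the pause is completely silent.

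## Introduction

According to the synaptic theory of WM, an item is kept in facilitated synapses and can be recovered by a nonspecific input [1]. Experiments in which a neutral pulse reveals a latent memory support this view [2,3]. Several items are handled by giving each its own population, and capacity is then limited by the number of population bursts that fit into the recovery time of the synapses [4].

Taher, Torcini and Olmi [5] connected this theory to spiking dynamics. They combined the exact reduction of quadratic integrate-and-fire (QIF) networks [6] with short-term plasticity (STP) of the Tsodyks–Markram type [7]. Simulating seven excitatory populations, they found recency for slowly presented lists, primacy and recency for fast ones, a limited capacity, and a population signal that saturates with load, as in humans [8].

Their reduction is exact when all neurons of a population share one pair of synaptic variables (m-STP). If every neuron has its own pair (μ-STP), discrepancies remain. Gast, Knösche and Schmidt [9] showed that these can be large and proposed better approximations. For noisy leaky neurons with neuron-specific depression, a rigorous stability criterion is now available [10].

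Here we ask what the neuron-specific variables contribute to memory. Can a silent population recall the content, order and timing of a list that it has received once? Existing synaptic accounts of order and chunking use item-specific populations [11,12], and recent replay models use learned or structured connections and delays [13,14]. STP is also known to make networks sensitive to temporal patterns, which a trained read-out can classify [15]. We show that an unstructured population can itself play the list back.

Several ingredients have a history. Longuet-Higgins [16] proposed storing a signal in a bank of resonators with modifiable gains, and Miall [17] used diverse pacemakers to store intervals. Spin-echo memories return pulses in direct or reversed order [18]. Echoes also occur in populations of phase oscillators [19], but there the memory lies in the phases, which our delay erases. The products of scattering coefficients below are the primary reflections of layered media; see [20]. Our contribution is to prove that the nonlinear μ-STP network produces such echoes, and to derive their laws.

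We first state the replay theorem. It concerns an infinite population with a bounded band of rates, a completely silent delay and generic item times, in the limit $\tau_m\to0$ with $U_0\propto\tau_m^2$. We then deduce the serial position curve and the capacity, both measured by echo energy in the further limit of weak depression. All proofs are in Methods.

## Results

We consider one population of the μ-STP network of [5], with infinitely many neurons. A neuron whose excitability, background current included, is $\kappa^2$ obeys

$$\tau_m\dot V=V^2+\kappa^2+I_S(t)+\tau_mJq(t).\tag{1}$$

It fires at $V=+\infty$ and restarts from $-\infty$. Between its spikes,

$$\dot U=(U_0-U)/\tau_f,\qquad \dot X=(1-X)/\tau_d .$$

Its $n$-th spike, at time $t_n(\kappa)$, releases $e_n(\kappa)=UX$, evaluated just before the spike. The pair $(U,X)$ then becomes $(U+U_0(1-U),\,X-UX)$.

If $\kappa$ has density $p$, the synaptic current $q$ satisfies

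$$Q(t):=\int_0^tq\,dt'=\int p(\kappa)\sum_{t_n(\kappa)\le t}e_n(\kappa)\,d\kappa .\tag{2}$$

A *solution* is an integrable $q$ for which (1) and (2) hold. We use $q$ as a proxy for the local field potential.

A trial has three stages. In the first and the last, time is counted from the start of the stage.

1. **Loading**, of duration $D$. Neurons start from $V=-\infty$, $U=U_0$, $X=1$. They receive $L$ items,
$$I_S(t)=\sum_{l=1}^La_l\big((t-s_l)/\tau_m\big),\qquad 0=s_0<s_1<\dots<s_L<s_{L+1}=D .$$
Each $a_l$ is a real, bounded, compactly supported function.
2. **Delay**, of duration $W$. Inhibition holds every neuron at $V=-\infty$. There are no spikes, and the synapses relax.
3. **Read-out**, of duration $D$. The inhibition is removed, and $I_S=0$.

The *blank trial*, marked by a superscript $0$, is the same trial without items. We make three assumptions.

- **(A1)** The density $p$ is Lipschitz on $\mathbb R$. Its support has minimum $\kappa_0>0$ and maximum $\kappa_1<\infty$.
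- **(A2)** The gaps $d_l=s_{l+1}-s_l$, $0\le l\le L$, are linearly independent over $\mathbb Q$. This holds for almost all timings.
- **(A3)** $\tau_m=\varepsilon\to0$ and $U_0=\gamma\varepsilon^2$. The constants $\gamma>0$ and $J\in\mathbb R$, and all other data, are fixed.

Under (A3) a neuron fires of order $1/\varepsilon$ spikes per stage. Facilitation, depression and recurrent coupling all survive in the limit.

### An elementary example

The mechanism can be seen without (A3). Take $J=0$ and one idealized item, an inhibitory kick that resets all neurons at a time $s\in(D/2,D)$. Suppose that all firing periods exceed $s/2$ and that their density is positive at $s$.

A neuron with period just below $s$ fires once during loading, while one with period just above $s$ never fires. In the read-out both fire near time $s$, but only the first has modified synapses. Hence

$$\frac{q(s^-)}{q(s^+)}=\Big(1+(1-U_0)e^{-(D+W)/\tau_f}\Big)\Big(1-U_0e^{-(D+W)/\tau_d}\Big).$$

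The blank trial has no jump at $s$. With the synaptic parameters of [5] ($U_0=0.2$, $\tau_f=1.5$ s, $\tau_d=0.2$ s) and $D+W=1.5$ s, the ratio is about $1.29$. The current thus marks the time at which the item occurred.

### Forward and backward replay

The general result involves three quantities.

**Scattering coefficients.** Consider $\psi''+(\kappa^2+a_l(\sigma))\psi=0$. The solution equal to $e^{-i\kappa\sigma}$ before the item equals $\alpha_le^{-i\kappa\sigma}-\beta_le^{i\kappa\sigma}$ after it. Conservation of the Wronskian gives $|\alpha_l|^2-|\beta_l|^2=1$. Put

$$T_l=1/\alpha_l,\qquad R_l^+=\bar\beta_l/\alpha_l,\qquad R_l^-=\beta_l/\alpha_l,\qquad \rho_l=|R_l^\pm|^2=1-|T_l|^2<1 .$$

Up to signs, these are the transmission and reflection coefficients of the potential $-a_l$.

**Synaptic gain.** For each $\kappa$, solve the rate equations

$$\dot u=-u/\tau_f+\gamma\nu,\qquad \dot x=(1-x)/\tau_d-ux\nu\tag{3}$$

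through the three stages, starting from $(u,x)=(0,1)$. Here $\nu=\kappa/\pi$, except that $\nu=0$ in the delay. Let $\bar Q(t)=\int_0^t\int p\,ux\nu\,d\kappa\,dt'$ during loading, and define $\bar Q_r(t)$ likewise for the read-out.

Let $\Gamma(t,s)$ be the derivative of $ux$ at read-out time $t$ with respect to a displacement of $(u,x)$ along $(\gamma,-ux)$ at loading time $s$. It measures the effect of one extra spike, and depends on $\kappa$. From (3),

$$\Gamma(t,s)=\gamma e^{-(D-s+W+t)/\tau_f}+O(\gamma^2),\qquad \bar Q,\ \bar Q_r=O(\gamma)\qquad(\gamma\to0).\tag{4}$$

**Recorded signal.** Write $\hat f(\omega)=\int f(\sigma)e^{-i\omega\sigma}d\sigma$. Let $\Phi$ be any filter with $\hat\Phi$ smooth and compactly supported in $(0,4\kappa_0)$. A neuron fires at angular frequency $2\kappa/\varepsilon$, so the rescaled filter removes slow components and overtones. In the read-out we record

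$$Y_\varepsilon(s)=\frac1{\varepsilon^2}\int_0^D\Phi\Big(\frac{t-s}\varepsilon\Big)\big(q(t)-q^0(t)\big)\,dt .$$

A nonzero limit corresponds to a transient of duration and amplitude of order $\varepsilon$, on a current of order one.

**Theorem 1 (replay).** *Assume (A1)–(A3). For small $\varepsilon$ both trials have solutions. For any choice of solutions and every $s\in(0,D)$,*

$$Y(s):=\lim_{\varepsilon\to0}Y_\varepsilon(s)=\frac i{2\pi^2}\int\kappa\,p(\kappa)\,\hat\Phi(2\kappa)\,e^{iJ\phi_s/\kappa}\,C_s(\kappa)\,d\kappa .\tag{5}$$

*The function $C_s$ and the real number $\phi_s$ do not depend on $\Phi$ or $J$, and are as follows.*

*(i) Forward echoes. At $s=s_l$,*

$$C_s=\Gamma(s_l,s_l)\,R_l^+\prod_{k<l}T_k^2,\qquad \phi_s=\bar Q(s_l)-\bar Q_r(s_l).$$

*(ii) Backward echoes. At $s=D-s_l$,*

$$C_s=-\Gamma(D-s_l,D)\,R_l^-\prod_{k>l}T_k^2,\qquad \phi_s=\bar Q(D)-\bar Q(s_l)-\bar Q_r(D-s_l).$$

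*(iii) At any other time $C_s=0$, unless $s$ is one of the finitely many nonnegative integer combinations of the gaps in $(0,D)$. At those times $C_s=O(\|a\|^2)$, where $\|a\|=\max_l\int|a_l|$.*

For weak items the replay is literal. The first Born approximation gives $\alpha_l=1+O(\|a\|)$ and $\beta_l=\hat a_l(2\kappa)/(2i\kappa)+O(\|a\|^2)$. Suppose that $p$ equals a constant $p_0$ wherever $\hat\Phi(2\kappa)\ne0$. Then (4), (5) and Parseval's identity yield

$$\lim_{\gamma\to0}\frac{Y(s_l)}\gamma=-\frac{p_0}{4\pi}e^{-(D+W)/\tau_f}\int\Phi(\sigma)\,a_l(\sigma)\,d\sigma+O(\|a\|^2),$$

$$\lim_{\gamma\to0}\frac{Y(D-s_l)}\gamma=-\frac{p_0}{4\pi}e^{-(D+W-s_l)/\tau_f}\int\Phi(\sigma)\,a_l(-\sigma)\,d\sigma+O(\|a\|^2).$$

Within the band, the current therefore contains sign-inverted copies of both $I_S(t)$ and $I_S(D-t)$.

### Noise and finite size

**Proposition 1.** *Assume (A1)–(A3).*

*(a) Add to (1) a private noise current $\varepsilon z(t)$, drawn independently for each neuron, and include the expectation over $z$ in (2). Suppose that $z$ is a uniformly bounded measurable process whose law does not depend on $\kappa$ or $\varepsilon$. Then Theorem 1 holds with an extra factor in the integrand of (5). At $s=\sum_lm_ld_l$ this factor is*

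$$\mathbb E\exp\frac i\kappa\Big(\sum_lm_l\int_{s_l}^{s_{l+1}}z_{\rm load}\,dt-\int_0^sz_{\rm read}\,dt\Big).$$

*(b) Let $J=0$, without noise. Replace the infinite population by $N$ neurons drawn independently from $p$, the same in both trials. The root-mean-square change in $Y_\varepsilon(s)$ is $O(N^{-1/2})$, uniformly for small $\varepsilon$.*

The noise in (a) can shift each neuron by several cycles during a trial. It reduces the echoes by the resulting loss of phase coherence.

### Primacy and recency

We return to the noiseless infinite population. By (5) and Plancherel's theorem, the in-band energy of an echo is proportional to $\langle|C_s|^2\rangle$. Here $\langle\cdot\rangle$ is the average over $[\kappa_0,2\kappa_0]$ with weight proportional to $\kappa^2p^2$. The coupling $J$ drops out.

Divide by $\gamma^2e^{-2(D+W)/\tau_f}$ and take the limit of weak depression, $\gamma\to0$. By (4), the forward and backward energies of item $l$ become

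$$\mathcal E_l^+=\Big\langle\rho_l\prod_{k<l}(1-\rho_k)^2\Big\rangle,\qquad \mathcal E_l^-=e^{2s_l/\tau_f}\Big\langle\rho_l\prod_{k>l}(1-\rho_k)^2\Big\rangle .\tag{6}$$

The unit is the forward energy that a single perfectly reflecting item would have.

**Theorem 2 (serial position).** *Consider the energies (6) for $L\ge3$ copies of one item with $\langle\rho\rangle>0$. Put $g_j=\langle\rho(1-\rho)^{2j}\rangle$ and $\mathcal E_l=\mathcal E_l^++\mathcal E_l^-$.*

*(i) $\mathcal E_l^+$ is strictly decreasing in $l$, and $\mathcal E_l^-$ is strictly increasing.*

*(ii) If $D/\tau_f$ is small enough, $\mathcal E_l$ is strictly convex in $l$, and the first and last items are each stronger than every interior item.*

*(iii) If $d_l\ge\frac12\tau_f\log(1+g_0/g_{L-1})$ for $1\le l<L$, then $\mathcal E_l$ is strictly increasing.*

Forward replay thus carries primacy and backward replay carries recency. Their sum changes with presentation rate in the same qualitative way as the retrieval probabilities simulated in [5].

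### Memory capacity

**Theorem 3 (capacity).** *For every list, the energies (6) satisfy*

$$\sum_{l=1}^L\mathcal E_l^+<1 .$$

*Conversely, every vector of nonnegative numbers with sum at most one is a limit of vectors $(\mathcal E_1^+,\dots,\mathcal E_L^+)$ produced by lists. Hence the longest list whose forward energies can all exceed a threshold $\vartheta\in(0,1)$ has exactly $\lceil1/\vartheta\rceil-1$ items.*

For identical items the total forward energy is $g_0+\dots+g_{L-1}$. It grows with the load by decreasing increments and saturates.

## Discussion

In the m-STP model, a delay that resets all voltages leaves only the two shared synaptic variables. The whole read-out is then a function of two numbers. Under (A1)–(A3), neuron-specific synapses instead return the time and a filtered waveform of each item, for lists of any fixed length. The structure that the neural mass reduction averages out can therefore carry the temporal content of a memory.

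One formula also gives a serial position curve, a capacity limit and a saturating load signal. In [5] these arise from competition among populations. Here they arise because an item can leave a timed trace only by partly scrambling the phases against which the other items are timed. For QIF neurons this trade-off is the identity $|R|^2+|T|^2=1$. The resulting budget resembles the shared resource proposed for visual WM [21]. By (6), items that reflect in disjoint frequency bands do not mask each other.

The theory suggests a direct test. After a list and a silent interval, a sustained neutral probe should evoke field potential transients at the item latencies, measured both from the onset and from the offset of the loading period.

The results have definite limits. The value $U_0=0.2$ used in [5] is treated only in the elementary example, and (A1) excludes Lorentzian excitabilities. The silencing is idealized, and white noise is not covered. In our scaling the recurrent input changes phases at leading order but not firing rates. Finally, echo energy is a property of a signal, and relating it to recall probability would require a decision model.

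## Methods

Constants $C,c>0$ are independent of small $\varepsilon$, of time, and of $\kappa\in[\kappa_0/2,2\kappa_1]$. We write $o(1)$ for a uniformly bounded quantity whose supremum over time tends to zero in Lebesgue measure as a function of $\kappa$. Such terms vanish after integration over $\kappa$. The prefix $\delta$ denotes the list trial minus the blank trial.

### Phase equation and a priori bounds

In either active stage, set $V=-\kappa\cot\theta$ with $\theta(0)=0$. Equation (1) becomes

$$\theta=\frac{\kappa t}\varepsilon+\xi,\qquad \dot\xi=\frac b\kappa\sin^2\theta,\qquad b=\frac{I_S}\varepsilon+Jq .\tag{7}$$

The phase crosses multiples of $\pi$ only upward, with speed $\kappa/\varepsilon$, and $\theta(t_n)=n\pi$.

**Lemma 1.** *For small $\varepsilon$ solutions exist. For every solution, $\xi$ has total variation at most $C$, and*

$$\theta\le Ct/\varepsilon,\qquad ct/\varepsilon\le\partial_\kappa\theta\le Ct/\varepsilon,\qquad U\le C\varepsilon,\qquad 0\le q\le C .$$

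*If $\kappa_n(t)$ solves $\theta(t,\kappa_n)=n\pi$, then for almost every $t$*

$$q(t)=\sum_n\frac{p(\kappa_n)\,\kappa_n\,e_n(\kappa_n)}{\varepsilon\,\partial_\kappa\theta(t,\kappa_n)} .\tag{8}$$

*Proof.* The balance of resources reads

$$\sum_{t_n\le t}e_n=X(0)-X(t)+\int_0^t\frac{1-X}{\tau_d}\,dt' .\tag{9}$$

Thus $Q\le B:=1+D/\tau_d$. It follows that $\int|b|\le C$, which bounds the variation of $\xi$.

Since $\sin^2\theta\le\theta$, Gronwall's inequality gives $\theta\le Ct/\varepsilon$. Each spike raises $U$ by at most $\gamma\varepsilon^2$, so $e_n\le U\le C\varepsilon$ and $Q(t)\le Ct$. The stimulus vanishes on $[0,s_1/2]$, hence $\int_0^t|b|\le Ct$.

Differentiation of (7) gives

$$\frac d{dt}\partial_\kappa\theta=\frac1\varepsilon-\frac b{\kappa^2}\sin^2\theta+\frac b\kappa\sin2\theta\;\partial_\kappa\theta .\tag{10}$$

The integrating factor lies between $c$ and $C$. Therefore $ct/\varepsilon-Ct\le\partial_\kappa\theta\le Ct/\varepsilon$, which is the stated bound for small $\varepsilon$.

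Now $dt_n/d\kappa=-\varepsilon\,\partial_\kappa\theta/\kappa$, and a change of variables in (2) gives (8). That sum has at most $Ct/\varepsilon$ terms, each at most $C\varepsilon/t$. So $q\le C$.

For existence, treat the two active stages in turn. Prescribe an input $Q$ with $Q(0)=0$, $Q(D)\le B$ and $0\le\dot Q\le C_*$, and compute the right side of (2). By (9) it is at most $B$. The bound just obtained for its derivative does not depend on $C_*$, once $\varepsilon$ is small in terms of $C_*$. For large $C_*$ we therefore have a self-map of a compact convex subset of $C[0,D]$.

This map is continuous. Uniform convergence of inputs gives weak-* convergence of their derivatives, hence convergence of phases and spike times, and dominated convergence applies in (2). Schauder's theorem provides a fixed point. ∎

### Averaging of the recurrent input

**Lemma 2.** *Let $w(t)$ be independent of $\kappa$, with $|w|\le C$. Let $h(t,\kappa)$ have supremum and time variation at most $C$. Both may depend on $\varepsilon$. Then $\int_0^twh\,e^{2i\theta}dt'=o(1)$.*

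*Proof.* Put $A(t,\kappa)=\int_0^tw\,e^{2i\kappa t'/\varepsilon}dt'$. Plancherel's theorem gives $\int|A(t,\kappa)|^2d\kappa\le C\varepsilon$ for each $t$. Since $A$ is Lipschitz in $t$, a time grid of mesh $\varepsilon^{1/3}$ gives $\int\sup_t|A|^2d\kappa\le C\varepsilon^{2/3}$ over our range of $\kappa$.

The integral in the lemma equals $\int_0^the^{2i\xi}dA$. Integration by parts bounds it by $C\sup_t|A|$. ∎

Taking $w=q$ in (7), we see that the recurrent input contributes $JQ(t)/(2\kappa)+o(1)$ to $\xi$.

### Synaptic trace

Put $P=(U/\varepsilon,X)$, which is bounded by Lemma 1. Between spikes $\dot P=F(P)$, and at a spike $P$ becomes $P+\varepsilon G(P)$, where

$$F(P)=\Big(\frac{\gamma\varepsilon-P_1}{\tau_f},\frac{1-P_2}{\tau_d}\Big),\qquad G(P)=\big(\gamma(1-\varepsilon P_1),\,-P_1P_2\big).$$

Let $y$ be the fractional part of $\theta/\pi$ and define

$$\tilde P=P+\varepsilon yG(P).$$

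At a spike $y$ drops from $1$ to $0$, so $\tilde P$ is continuous within each stage. Let $\Pi$ be the propagator of the linearization of (3) between two instants of a trial, and put $G_0=(\gamma,-ux)$.

**Lemma 3.** *In both trials $P=(u,x)+O(\varepsilon)$. The function $Q$ differs by $O(\varepsilon)$ from $\bar Q$ during loading and from $\bar Q_r$ during read-out. In either active stage,*

$$\delta\tilde P(t)=\Pi(t,0)\,\delta P(0)+\frac\varepsilon\pi\int_0^t\Pi(t,t')G_0(t')\,d(\delta\xi)(t')+O(\varepsilon^2).\tag{11}$$

*Proof.* Put $f=F+\nu G$ and $K=G'F-f'G$, where primes denote Jacobians. By (7),

$$\dot{\tilde P}=f(\tilde P)+\frac\varepsilon\pi G(P)\dot\xi+\varepsilon yK(P)+O(\varepsilon^2).\tag{12}$$

The last three terms have $L^1$ norm $O(\varepsilon)$, and $f$ is within $O(\varepsilon)$ of the vector field (3) in $C^1$. Gronwall's inequality, together with the linear relaxation in the delay, gives the first claim. Equation (9) gives the second.

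We may now evaluate $G$ and $K$ in (12) at $(u,x)$, at a cost $O(\varepsilon^2)$ in $L^1$. Subtracting the two trials and linearizing gives (11) with one additional term, $\varepsilon\int_0^t\Pi K\,\delta y\,dt'$.

To bound it, use $dt=(\varepsilon/\kappa)(d\theta-d\xi)$. The function $y-\frac12$ has a bounded primitive in $\theta$, and $\xi$ has bounded variation. Hence $\int_0^t(y-\frac12)dt'=O(\varepsilon)$ in each trial. After integration by parts, the additional term is $O(\varepsilon^2)$. ∎

**Effect of one item.** Without recurrent input, and in the time $\sigma=(t-s_l)/\varepsilon$, the substitution $V=-\psi'/\psi$ turns (1) into the scattering equation of item $l$. Suppose that the phase is $\kappa\sigma+\varphi$ before the item and $\kappa\sigma+\varphi+\chi_l$ after it. By the definition of $\alpha_l$ and $\beta_l$, the number $e^{i(\varphi+\chi_l)}$ is a positive multiple of $\bar\alpha_le^{i\varphi}+\beta_le^{-i\varphi}$. With $Z=e^{2i\varphi}$, this gives

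$$e^{2i(\varphi+\chi_l)}=M_l(Z):=R_l^-+\frac{T_l^2Z}{1+R_l^+Z},\qquad \chi_l=c_l(\kappa)-\operatorname{Im}\log(1+R_l^+Z).\tag{13}$$

Here $c_l$ is continuous and $M_l$ is an automorphism of the unit disc. An item lasts a time $O(\varepsilon)$ and $q\le C$, so the recurrent input changes (13) only by $O(\varepsilon)$.

**Effect of the list.** For $\zeta=(\zeta_0,\dots,\zeta_L)$, define $Z_1=\zeta_0$ and $Z_{l+1}=\zeta_lM_l(Z_l)$. For a read-out time $t$, put

$$H_t(\zeta)=\sum_{l=1}^L\Gamma(t,s_l)\log(1+R_l^+Z_l)+\Gamma(t,D)\big[\log(1-Z_{L+1})-\log(1-\zeta_0\cdots\zeta_L)\big].\tag{14}$$

This function is holomorphic in the open unit polydisc and has bounded imaginary part. We evaluate it on the torus at

$$\zeta_l=\exp\Big(\frac{2i\kappa d_l}\varepsilon+\frac{iJ}\kappa\big[\bar Q(s_{l+1})-\bar Q(s_l)\big]\Big).\tag{15}$$

By (A2) and the Riemann–Lebesgue lemma, every nontrivial character $\zeta^m$, $m\in\mathbb Z^{L+1}$, tends weakly to zero as a function of $\kappa$. Thus $\zeta$ becomes uniformly distributed on the torus, independently of $\kappa$.

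**Lemma 4.** *Let $\delta P(D)$ be the difference at the end of loading. For a read-out time $t$, put $\Omega(t)=\varepsilon^{-1}\,(x,u)(t)\cdot\Pi(t,D)\,\delta P(D)$. Then*

$$\Omega(t)=c_*(t,\kappa)-\frac1\pi\operatorname{Im}H_t(\zeta)+o(1),$$

*where $c_*$ is continuous and independent of $\varepsilon$.*

*Proof.* By Lemmas 2 and 3, free motion and recurrent input over the $l$-th gap multiply $e^{2i\theta}$ by $\zeta_l+o(1)$. By induction and (13), item $l$ is met with $e^{2i\varphi}=Z_l+o(1)$, and

$$e^{2i\theta(D)}=Z_{L+1}+o(1),\qquad e^{2i\theta^0(D)}=\zeta_0\cdots\zeta_L+o(1).$$

The recurrent contributions to $\xi$ and $\xi^0$ agree up to $o(1)$. So $\delta\xi(t')=\sum_{s_l<t'}\chi_l+o(1)$ outside the items, which occupy a time $O(\varepsilon)$. Integrate by parts in (11) and return from $\tilde P$ to $P$:

$$\frac{\delta P(D)}\varepsilon=\frac1\pi\sum_l\Pi(D,s_l)G_0(s_l)\chi_l-G_0(D)\,\delta y(D)+o(1).$$

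Finally, $y=\frac12+\frac1\pi\operatorname{Im}\log(1-e^{2i\theta})$. This function is discontinuous only at $e^{2i\theta}=1$. Both $Z_{L+1}$ and $\zeta_0\cdots\zeta_L$ become uniformly distributed on the circle, so substituting them costs $o(1)$. Insert (13) and the definition of $\Gamma$. ∎

### Read-out

Through the recurrent input, the stored trace also changes the spike times of the read-out. The next lemma controls this feedback.

**Lemma 5.** *In the read-out, $|\delta q|\le C\varepsilon$. Put $\lambda(t)=\varepsilon^{-1}\int_0^t\delta q\,dt'$. For spikes that occur in both trials,*

$$\delta t_n=-\varepsilon^2\Big(\frac{J\lambda(t_n^0)}{2\kappa^2}+o(1)\Big),\qquad \delta e_n=\varepsilon^2\,\Omega(t_n^0)+O(\varepsilon^3).$$

*Proof.* There are no spikes before a time $c\varepsilon$, so take $t\ge c\varepsilon$. Put $\Lambda(t)=\int_0^t|\delta q|\,dt'$. Apply Gronwall's inequality to (7), to (10), and to the $\kappa$-derivative of (10):

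$$|\delta\theta|\le C\Lambda,\qquad |\delta\,\partial_\kappa\theta|\le C\Lambda t/\varepsilon,\qquad |\partial_\kappa^2\theta|\le C(t/\varepsilon)^2 .$$

While $\Lambda$ is below a small constant, each $\kappa_n$ or $\kappa_n^0$ in the support of $p$ has a partner in the other trial, and $|\kappa_n-\kappa_n^0|\le C\Lambda\varepsilon/t$. The two denominators in (8) then have relative difference at most $C\Lambda$.

In both trials $e_n/\varepsilon=ux+O(\varepsilon)$, and $p\kappa ux$ is Lipschitz in $\kappa$. Corresponding terms of (8) therefore differ by at most $C(\Lambda+\varepsilon)\varepsilon/t$. Summation gives $|\delta q|\le C(\Lambda+\varepsilon)$. By Gronwall's inequality $\Lambda\le C\varepsilon$, so the smallness condition persists and $|\delta q|\le C\varepsilon$.

Consequently $\delta\theta$ and its time derivative are $O(\varepsilon)$, and

$$\frac d{dt}\delta\theta=\frac J\kappa\Big[\delta q\,\sin^2\theta+q^0\sin2\theta^0\,\delta\theta\Big]+O(\varepsilon^2).$$

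Apply Lemma 2 with $(w,h)=(\delta q/\varepsilon,1)$ and with $(w,h)=(q^0,\delta\theta/\varepsilon)$. The result is $\delta\theta/\varepsilon=J\lambda/(2\kappa)+o(1)$. Since $\dot\theta=\kappa/\varepsilon+O(1)$, the formula for $\delta t_n$ follows.

The variation of $\delta\xi=\delta\theta$ is $O(\varepsilon)$. Equation (11) therefore gives $\delta\tilde P(t)=\Pi(t,D)\,\delta P(D)+O(\varepsilon^2)$, where $D$ is again the end of loading. Just before a spike,

$$P=(\mathrm{id}+\varepsilon G)^{-1}(\tilde P),\qquad e_n=\varepsilon P_1P_2 .$$

In the read-out $\tilde P$ is Lipschitz in time, and $\delta t_n=O(\varepsilon^2)$. Linearizing these two relations gives the formula for $\delta e_n$. ∎

### Proof of Theorem 1

By (2),

$$Y_\varepsilon(s)=\frac1{\varepsilon^2}\int p\sum_n\Big[e_n\Phi\Big(\frac{t_n-s}\varepsilon\Big)-e_n^0\Phi\Big(\frac{t_n^0-s}\varepsilon\Big)\Big]d\kappa .$$

Spikes are at least $c\varepsilon$ apart, and $\Phi$ and $\Phi'$ decay faster than any power. A possible unpaired spike near $t=D$ is thus negligible. By Lemma 5, the spikes with $|t_n^0-s|>\ell\varepsilon$ contribute arbitrarily little for large $\ell$, uniformly in $\varepsilon$.

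For the remaining spikes, $(t_n^0-s)/\varepsilon=\sigma_n+O(\varepsilon)$, where $\sigma_n=(n\pi-\theta^0(s))/\kappa$. The functions $\Omega$, $\lambda$ and $ux$ are uniformly Lipschitz in time. Up to an error tending to zero, $Y_\varepsilon(s)$ therefore equals

$$\int p\sum_{n\in\mathbb Z}\Big[\Omega(s)\Phi(\sigma_n)-\frac{J\lambda(s)\,u(s)x(s)}{2\kappa^2}\Phi'(\sigma_n)\Big]d\kappa .\tag{16}$$

Poisson summation and the support condition on $\hat\Phi$ give, for $\kappa\ge\kappa_0$,

$$\sum_n\Phi(\sigma_n)=\frac\kappa\pi\hat\Phi(2\kappa)e^{-2i\theta^0(s)} .$$

The sum of $\Phi'(\sigma_n)$ is $2i\kappa$ times this. By Lemmas 2 and 3,

$$e^{-2i\theta^0(s)}=e^{-2i\kappa s/\varepsilon}\,e^{-iJ\bar Q_r(s)/\kappa}+o(1).$$

The number $\lambda(s)$ is bounded and independent of $\kappa$. So the second term of (16) tends to zero by the Riemann–Lebesgue lemma. The same holds for the part $c_*$ of $\Omega$.

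There remains the part $-\pi^{-1}\operatorname{Im}H_s$. Write $H_s=\sum_mH_{s,m}\zeta^m$, summed over nonzero multi-indices $m\ge0$. By bounded convergence of radial limits, $-\pi^{-1}\operatorname{Im}H_s$ has Fourier coefficient $iH_{s,m}/(2\pi)$ at such an $m$, its conjugate at $-m$, and no others.

Approximate this function of $(\kappa,\zeta)$ in $L^1$ by trigonometric polynomials with coefficients continuous in $\kappa$. The absolute approximation error is bounded, and continuous outside a null set. By equidistribution, its integral along (15) converges to its $L^1$ norm. We may therefore take the limit term by term.

A monomial survives multiplication by $e^{-2i\kappa s/\varepsilon}$ and integration only if $\sum_lm_ld_l=s$. By (A2) there is at most one such $m$, and $s>0$ excludes $m\le0$. This proves (5) with

$$C_s=H_{s,m},\qquad \phi_s=\sum_lm_l\big[\bar Q(s_{l+1})-\bar Q(s_l)\big]-\bar Q_r(s).$$

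If no such $m\ge0$ exists, we take $C_s=0$ and $\phi_s=0$.

It remains to read off the coefficients. The function $Z_k$ is $\zeta_{k-1}$ times a function of earlier variables. So every monomial of the logarithm involving $Z_k$ has $\zeta_{k-1}$ as its last variable. Also, $M_k(0)=R_k^-$ and $M_k'(0)=T_k^2$. The final logarithm in (14) contributes only at multiples of $D$.

(i) The time $s_l$ corresponds to $\zeta_0\cdots\zeta_{l-1}$, which occurs only in $\log(1+R_l^+Z_l)$. Extracting the linear part in $\zeta_{l-1},\dots,\zeta_0$ successively gives $R_l^+T_{l-1}^2\cdots T_1^2$.

(ii) The time $D-s_l$ corresponds to $\zeta_l\cdots\zeta_L$, which occurs only in $\log(1-Z_{L+1})$. The same procedure gives $-T_L^2\cdots T_{l+1}^2M_l(0)$.

(iii) Each $H_{s,m}$ is a polynomial in the $R_k^\pm$ and $T_k$, and $|R_k^\pm|\le C\|a\|$. Terms with at most one reflection factor occur only at the times $s_l$, $jD$ and $jD\pm s_l$, with $j\ge1$. Of these, only $s_l$ and $D-s_l$ lie in $(0,D)$. ∎

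### Proof of Proposition 1

(a) The current depends only on the law of $z$, so we may use the same realization in both trials. For each realization, $b$ in (7) gains the term $z$, which is bounded and independent of $\kappa$. Lemmas 1–3 hold with uniform constants, with an expectation in (8).

By Lemma 2 the noise adds $(2\kappa)^{-1}\int_0^tz\,dt'+o(1)$ to the phase. Thus $J\bar Q$ in (15) becomes $J\bar Q+\int z_{\rm load}$, and in the read-out $J\bar Q_r$ becomes $J\bar Q_r+\int z_{\rm read}$.

In Lemma 5, compare the terms of (8) for each realization and then average. In the equation for $\delta\theta$, the coefficient $Jq^0$ becomes $Jq^0+z$, to which Lemma 2 still applies. The proof of Theorem 1 now gives the limit for each realization, and bounded convergence gives the expectation.

(b) For $J=0$ the neurons do not interact, and their read-out spike times agree in the two trials. By Lemma 3, $\delta e_n=O(\varepsilon^2)$. Each neuron therefore contributes a uniformly bounded amount to $Y_\varepsilon(s)$. The mean of $N$ independent contributions has variance $O(1/N)$. ∎

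### Proof of Theorem 2

We have $\mathcal E_l^+=g_{l-1}$ and $\mathcal E_l^-=e^{2s_l/\tau_f}g_{L-l}$. Since $0\le\rho<1$ and $\langle\rho\rangle>0$, the sequence $g_j$ is positive, strictly decreasing and strictly convex. This proves (i).

As $D/\tau_f\to0$, $\mathcal E_l$ tends to $g_{l-1}+g_{L-l}$. This sequence is symmetric and strictly convex, so its two ends exceed all interior values. These finitely many strict inequalities persist for small $D/\tau_f$, which proves (ii).

Under the hypothesis of (iii),

$$\mathcal E_{l+1}-\mathcal E_l>-g_0+\big(e^{2d_l/\tau_f}-1\big)g_{L-1}\ge0 .\qquad∎$$

### Proof of Theorem 3

For each $\kappa$,

$$\sum_l\rho_l\prod_{k<l}(1-\rho_k)^2\le\sum_l\rho_l\prod_{k<l}(1-\rho_k)=1-\prod_l(1-\rho_l)<1 .$$

Averaging gives the upper bound.

For the converse we use a special case of the characterization of scattering data on the line [22]: *every smooth, real, even function $R$ with compact support in $\mathbb R\setminus\{0\}$ and $|R|<1$ is the reflection coefficient of a real integrable potential.*

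Let $f_1,\dots,f_L\ge0$ have sum at most one. Choose disjoint open intervals in $[\kappa_0,2\kappa_0]$ whose weights under $\langle\cdot\rangle$ are $f_1,\dots,f_L$. For each $l$, choose a potential whose $\rho_l$ vanishes for $\kappa>0$ outside the $l$-th interval and approximates its indicator in mean. The supports are disjoint, so $\mathcal E_l^+=\langle\rho_l\rangle$, which is arbitrarily close to $f_l$.

By Gronwall's inequality, $\alpha_l$ and $\beta_l$ depend continuously on $a_l\in L^1$, uniformly for $\kappa\in[\kappa_0,2\kappa_0]$. We may therefore replace these potentials by bounded, compactly supported ones.

It follows that all $L$ forward energies can exceed $\vartheta$ if and only if $L\vartheta<1$. ∎
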